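\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\BCN}{\mathit{BCN}}
\newcommand{\NEED}{\mathit{NEED}}

\title{Turning a single-head formula into\\ all its other single-head forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Logical forgetting is polynomial on single-head formulae: sets of
non-tautological definite Horn clauses with distinct heads. Such a formula may
be equivalent to many others of the same kind. Two moves are shown to connect
all of them: padding, which adds to a body or removes from it a variable that
another clause derives from the rest of that body, and reversing a ring of
clauses. At most one reversal per clause is needed, but the length of the rings
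cannot be bounded. Given a single-head formula, all single-head formulae
equivalent to it can be listed with polynomial delay and space. Counting them
up to padding is \#P-hard.
\end{abstract}

\section{Introduction}

To forget some variables from a formula is to find a formula that has the same
consequences on the other variables and mentions only them~\cite{LLM03}. The
result may be exponentially large even for definite Horn formulae. It is not
when the formula is single-head, which means that its clauses have distinct
heads. A variable to forget then has at most one body, which takes its
place~\cite{Lib20a}.

Forgetting depends only on the meaning of a formula, while being single-head
depends on how the formula is written. Liberatore therefore studied how to find
a single-head form of a formula, that is, a single-head formula equivalent to
it. He gave an incomplete algorithm~\cite{Lib20b} and then a complete one, the
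reconstruction algorithm~\cite{Lib20c}. The latter works on one group of
equivalent bodies at a time. The heads of a group are determined by the
formula. Which body goes with which head is not, and the algorithm tries the
combinations until one works.

It stops at the first. Others may work as well, and produce formulae of
different shape and size. The question of this article is about them: how do
two single-head forms of the same formula differ?

Small examples show two ways. The first is a redundant variable in a body.
Since $a$ already derives $b$, the following formulae are equivalent.
\[
\{a \to b,\ a \to c\} \qquad\qquad \{a \to b,\ ab \to c\}
\]
Adding or removing such a variable is called a padding. The second is a loop of
clauses running in the opposite direction.
\[
\{ab \to c,\ bc \to d,\ cd \to a,\ da \to b\} \qquad
\{ab \to d,\ da \to c,\ cd \to b,\ bc \to a\}
\]
Both formulae make the bodies $ab$, $bc$, $cd$ and $da$ equivalent. Each body
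derives the next in the first formula and the previous in the second. Such a
loop is called a ring, and turning it around a reversal. In general, the
clauses outside the ring may help a body in deriving the next.

The main result is that nothing else happens. Two single-head formulae without
tautologies are equivalent if and only if paddings and reversals turn one into
the other. If they have $n \geq 2$ clauses, a sequence with at most $n-2$
reversals can be found in polynomial time. Some pairs of formulae require $n/3$
reversals. Others require a ring made of all their clauses.

This is less obvious than the examples make it look. A group of equivalent
bodies is in general not a ring. Its loops may overlap and compete for the same
heads, and a body may derive another only with the help of many more. The proof
shows that such a group can always be split in two smaller ones, until only
rings are left.

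The same splitting gives an algorithm that takes a single-head formula and
lists all its single-head forms with polynomial delay and space. In particular,
whether the form is unique can be decided in polynomial time. Counting is
instead \#P-hard when forms that differ only by paddings are identified. All
these results start from a formula that is already single-head. Finding the
first form is not their subject.

The closest earlier results are about the minimum covers of functional
dependencies and the canonical basis of a closure
system~\cite{Mai80,GD86,Wil17}. They tell which bodies every equivalent formula
must have, up to a certain equivalence. They do not tell how the heads can be
distributed among equivalent bodies, which is what reversals change. A recent
description of the optimum bases of convex geometries~\cite{MNV26} concerns a
case where one body per group suffices. The model for the main result is
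Whitney's theorem on the graphs with the same cycle matroid~\cite{Whi33}, along
with Chickering's on equivalent Bayesian networks~\cite{Chi95}. Like them, it
can be read on graphs. A loopless digraph is a single-head formula where the
body of a vertex is the set of its in-neighbors, and forward chaining is the
closure operator that Gadouleau associates with the digraph~\cite{Gad13}. The
result tells when two loopless digraphs have the same closure operator.

Section~\ref{previously} collects the known results that are used.
Section~\ref{moves} defines the two moves and reduces the problem to a single
group of bodies. Section~\ref{connect} proves that the moves suffice.
Section~\ref{many} is about listing and counting.

\section{Previously}
\label{previously}

Variables come from a finite set $V$. A formula is a set of clauses $B \to x$,
where the body $B$ is a possibly empty set of variables and the head $x$ is a
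variable not in $B$. Tautologies are therefore excluded. A formula is
\emph{single-head} if no two of its clauses have the same head. A \emph{form}
of $F$ is a single-head formula equivalent to $F$. If $F$ is single-head, $F-x$
is $F$ without its clause of head $x$.

The notation for consequences is Liberatore's~\cite{Lib20c}: $\BCN(S,F)$ is the
set of the variables $x$ such that $F \models S \to x$. The entailment $F
\models S \to T$ means $T \subseteq \BCN(S,F)$. Two sets are equivalent in $F$
if each entails the other.

A set is \emph{closed} under $F$ if it contains the head of every clause whose
body it contains. The set $\BCN(S,F)$ is the least closed superset of $S$, and
is computed by forward chaining. A variable that is not a head of $F$ belongs
to it only if it belongs to $S$.

Forward chaining reaches the body of a clause before using the clause. This is
the content of the first lemma, the single-head case of a lemma by
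Liberatore~\cite[Lemma~1]{Lib20c}.

\begin{lemma}
\label{last-step}
If $F$ is single-head, $F \models S \to x$ and $x \notin S$, then $F$ contains
a clause $B \to x$, and $F-x \models S \to B$.
\end{lemma}

Applying it to the clauses of each of two equivalent formulae gives the
second~\cite[Lemma~5]{Lib20b}.

\begin{lemma}
\label{same-heads}
Two equivalent single-head formulae have the same heads, and the two bodies of
each head are equivalent in them.
\end{lemma}

Let $F$ be single-head. Two of its heads are in the same \emph{group} if their
bodies are equivalent. The groups $H_1,\ldots,H_c$ are numbered so that the
bodies of $H_j$ entail those of $H_i$ only if $i \leq j$. For a formula $G$,
the set of its clauses with head in $H_j$ is $G_j$. The unions $G_{<j}$ and
$G_{\leq j}$ have the obvious meaning.

The groups can be rewritten independently of each other. This is why the
reconstruction algorithm does not backtrack~\cite{Lib20c}. A proof is given
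since the statement needed here is slightly different.

\begin{lemma}
\label{groups}
Let $F$ be single-head. The bodies of $F_j$ are equivalent in $F_{\leq j}$. A
single-head formula $G$ with the same heads as $F$ is a form of $F$ if and only
if $F_{<j} \cup G_j$ is a form of $F_{\leq j}$ for every $j$.
\end{lemma}

\begin{proof}
Forward chaining in $F$ from a set equivalent to a body of $F_i$ only uses
clauses of $F_{\leq i}$. This proves the first claim. If $G$ is a form of $F$,
it also proves $F_{\leq j} \models G_{\leq j}$ thanks to
Lemma~\ref{same-heads}. By the same lemma the two formulae have the same
groups, so the converse entailment holds by symmetry. This is the case for
every $j$, hence $F_{<j} \cup G_j \equiv G_{\leq j} \equiv F_{\leq j}$.

In the other direction, induction on $j$ gives $G_{\leq j} \equiv F_{<j} \cup
G_j \equiv F_{\leq j}$.
\end{proof}

The last tool is not about logic. Given a family of subsets of a finite set
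$U$, a linear order of $U$ is \emph{admissible} if the elements of each subset
are consecutive in it. The first part of the following theorem is by Booth and
Lueker~\cite{BL76}, the second by Klav\'{\i}k et
al.~\cite[Proposition~2.4 and the remark after it]{KKO17}.

\begin{theorem}
\label{pq}
Suppose that $|U| \geq 2$ and that an admissible order exists.
\begin{enumerate}
\item A rooted ordered tree with the following properties, a PQ-tree, can be
built in polynomial time. Its leaves are the elements of $U$. Each inner vertex
has at least two children and is labeled P or Q. The admissible orders are
exactly the orders of the leaves obtained by permuting the children of
P-vertices arbitrarily and reversing the children of some Q-vertices.
\item Given some pairs of elements of $U$, polynomial time suffices to decide
whether an admissible order puts the first element of each pair before the
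second.
\end{enumerate}
\end{theorem}

\section{The two moves}
\label{moves}

\subsection{Gaining and losing weight}

The first move changes one variable of one body.

\begin{definition}
Let a single-head formula contain $B \to x$ and $C \to y$, where $y \neq x$, $y
\notin B$ and $C \subseteq B$. Replacing $B \to x$ with $B \cup \{y\} \to x$ is
a \emph{padding}. The opposite replacement is also called a padding.
\end{definition}

Repeated paddings may change a body completely. In $\{a \to b,\ b \to a,\ a \to
x\}$, a first padding turns $a \to x$ into $ab \to x$ and a second turns that
into $b \to x$. Every change of a single clause that preserves equivalence is
of this kind.

\begin{lemma}
\label{one-clause}
Let $F$ be single-head, $B \to x \in F$ and $x \notin B'$. The formula $F' =
(F-x) \cup \{B' \to x\}$ is equivalent to $F$ if and only if $\BCN(B,F-x) =
\BCN(B',F-x)$. If so, at most $2|V|$ paddings turn $F$ into $F'$.
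\end{lemma}

\begin{proof}
If the two sets coincide, $F-x$ makes the two clauses equivalent. If $F \equiv
F'$, Lemma~\ref{last-step} gives $F-x \models B' \to B$ and $F-x \models B \to
B'$, so that they coincide.

Let $Z$ be their common value. It does not contain $x$, which is neither in $B$
nor a head of $F-x$. Each step of forward chaining from $B$ in $F-x$ is a
padding of the clause of head $x$. These paddings end with $Z \to x$. The same
holds for $B'$, and this second sequence can be run backwards.
\end{proof}

The following special case is used often. A head can be handed over to an
equivalent set that its body derives without it.

\begin{lemma}
\label{shift}
Let $F$ be single-head and $B \to x \in F$. If $F-x \models B \to T$ and $F
\models T \to B$, then $x \notin T$ and $(F-x) \cup \{T \to x\}$ is a form of
$F$.
\end{lemma}

\begin{proof}
The set $\BCN(B,F-x)$ contains $T$ but not $x$. The old formula entails $T \to
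x$ through $B$. The new one entails $B \to x$ through $T$.
\end{proof}

This change is called \emph{shifting} $x$ to $T$. By Lemma~\ref{one-clause}, it
is a sequence of paddings.

\subsection{About-face}

No padding applies to $\{a \to b,\ b \to c,\ c \to a\}$, since no body contains
another. Yet this formula is equivalent to $\{a \to c,\ c \to b,\ b \to a\}$. A
second move is necessary.

\begin{definition}
Let $F$ be single-head and $B_1,\ldots,B_t$ be $t \geq 3$ distinct sets of
variables, with indices modulo $t$. A subset
\[
R = \{B_i \to x \mid 1 \leq i \leq t,\ x \in X_i\}
\]
of $F$ is a \emph{ring} on $B_1,\ldots,B_t$ if each $X_i$ is nonempty and is
minimal under inclusion among the sets $X$ such that $F \setminus R \models B_i
\cup X \to B_{i+1}$.

A \emph{reversal} replaces $R$ with a single-head set of clauses that has the
same heads and is a ring on $B_t,\ldots,B_1$ in the resulting formula.
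\end{definition}

The clauses outside the ring take part in the derivations but do not change. An
example is $\{a \to b,\ b \to c,\ c \to d,\ d \to a\}$. Its last three clauses
are a ring on $\{b\},\{c\},\{d\}$, where $d$ reaches $b$ thanks to $a \to b$.
Reversing it produces $\{a \to b,\ b \to d,\ d \to c,\ c \to a\}$.

A ring may not be reversible, since two bodies may need the same head to go
backwards. When it is, the result is unique. The reason is that a single-head
formula offers no alternative ways to derive a variable.

\begin{lemma}
\label{intersect}
Let $L \subseteq L'$ be single-head formulae, and let $X$ and $Y$ contain no
head of $L'$. Then
\[
\BCN(S \cup X,L) \cap \BCN(S \cup Y,L') \subseteq \BCN(S \cup (X \cap Y),L).
\]
\end{lemma}

\begin{proof}
Let $v$ be in the left-hand side. The proof is by induction on when forward
chaining in $L$ obtains $v$ from $S \cup X$. The case $v \in S$ is trivial. If
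$v \in X \setminus S$ then $v$ is not a head of $L'$, and is therefore in $Y$.

Otherwise $v \notin S$ is obtained by a clause $C \to v$ of $L$. Being a head,
it is not in $Y$. Lemma~\ref{last-step} gives $C \subseteq \BCN(S \cup Y,L')$,
since $C \to v$ is the only clause of head $v$ in $L'$. By induction $C$ is
contained in the right-hand side, and so is $v$.
\end{proof}

Paddings and reversals are collectively called \emph{moves}. The opposite of a
move is a move.

\begin{lemma}
\label{sound}
Moves preserve equivalence. A ring on a given sequence has at most one
reversal. A move on a subset of a single-head formula is also a move on the
whole formula.
\end{lemma}

\begin{proof}
Paddings preserve equivalence by Lemma~\ref{one-clause}. Both before and after
a reversal, each $B_i$ entails all the others and therefore all heads of the
ring. As a result, each of the two formulae entails the clauses of the other.

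If two reversals attach the sets $Y_i$ and $Y_i'$ to $B_i$, then $Y_i \cap
Y_i'$ suffices to derive $B_{i-1}$ by Lemma~\ref{intersect}. Minimality gives
$Y_i = Y_i'$.

Moves do not change the set of heads, so they keep the whole formula
single-head. The only condition that further clauses might spoil is the
minimality of the sets $X_i$ of a ring. Let $L$ and $L'$ be the clauses outside
the ring in the subset and in the whole formula. If $L' \models B_i \cup Y \to
B_{i+1}$ with $Y \subseteq X_i$, the same holds for $L$ by
Lemma~\ref{intersect}. Therefore, $Y = X_i$.
\end{proof}

\subsection{What a body needs}

By Lemma~\ref{groups}, one group can be considered at a time. Some clauses are
fixed, and some heads are to be attached to some bodies so that these bodies
become equivalent. The next definition isolates this situation. It is more
general than a group because the induction will fix further clauses along the
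way.

\begin{definition}
A \emph{frame} $(L,H,K)$ comprises a single-head formula $L$, a set $H$ of
variables that are not heads of $L$ and a nonempty family $K$ of sets of
variables, the \emph{nodes}. No variable of $H$ is in all nodes, and $L \models
S \cup H \to T$ holds for all nodes $S$ and $T$.

An \emph{attachment} is a function $f: H \to K$. It is \emph{valid} if all
nodes are equivalent in
\[
\Phi(f) = L \cup \{f(h) \to h \mid h \in H\}.
\]
\end{definition}

If $\Phi(f)$ is a single-head formula in which all members of $K$ are
equivalent, the conditions on the frame hold automatically: $h$ is not in
$f(h)$, and $\BCN(S \cup H,L)$ is closed under $\Phi(f)$. In particular, the
$j$-th group of a single-head formula $F$ has a frame, made of $L = F_{<j}$, of
$H = H_j$ and of the bodies of $F_j$. The clauses of $F_j$ are a valid
attachment of it.

Lemma~\ref{intersect} with $L = L'$ justifies the following definition.

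\begin{definition}
For two nodes $S$ and $T$ of a frame, $\NEED(S,T)$ is the least set $X
\subseteq H$ such that $L \models S \cup X \to T$. For $J \subseteq K$, the set
$\NEED(J)$ is the union of $\NEED(S,T)$ over all $S,T \in J$.
\end{definition}

When $L$ is empty, $\NEED(S,T)$ is just $T \setminus S$. The idea of looking at
equivalent bodies as the vertices of a digraph with these differences on the
arcs comes from the minimization of key Horn formulae~\cite{BBC22}.

A variable $h \in H$ is in $\NEED(S,T)$ exactly when $L \not\models S \cup (H
\setminus \{h\}) \to T$, which takes polynomial time to check. The set
$\NEED(S,T)$ is disjoint from $S$ and contains $H \cap (T \setminus S)$. The
set $\NEED(S,S)$ is empty. Concatenating derivations gives the triangle rule
\begin{equation}
\label{triangle}
\NEED(S,U) \subseteq \NEED(S,T) \cup \NEED(T,U).
\end{equation}

Validity only depends on these sets. It means that the heads needed to reach a
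node are attached to nodes that can be reached earlier.

\begin{lemma}
\label{schedule}
An attachment $f$ is valid if and only if every node $S$ has a \emph{schedule}:
a linear order of $K$ that starts with $S$ and in which $f(h)$ strictly
precedes $T$ whenever $h \in \NEED(S,T)$.

If $f$ and $g$ are valid, $\Phi(f)$ and $\Phi(g)$ contain no tautology and are
equivalent.
\end{lemma}

\begin{proof}
Induction along a schedule of $S$ proves $\Phi(f) \models S \to T$ for every
$T$.

In the other direction, a schedule is built one node at a time. Let $P \neq K$
be the nodes already listed, and $Z = \BCN(S \cup f^{-1}(P),L)$. If $Z$
contained no node outside $P$ it would be closed under $\Phi(f)$, contrary to
validity. It therefore contains a node $T \notin P$. This means $\NEED(S,T)
\subseteq f^{-1}(P)$, and $T$ can be listed next.

If $h \in f(h)$, a node $S$ not containing $h$ has $h \in \NEED(S,f(h))$, and
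$f(h)$ precedes itself in its schedule. This excludes tautologies. Finally,
$\Phi(f)$ entails $g(h) \to f(h)$ and therefore $g(h) \to h$. The converse is
symmetric.
\end{proof}

By Lemma~\ref{one-clause}, two valid attachments that differ on one head only
are connected by paddings.

An attachment may only use the bodies of the given formula, while another form
may have other bodies. Paddings remove this difference. The argument is the
standard one behind the uniqueness of bodies in minimum covers~\cite{Mai80}.

\begin{lemma}
\label{to-nodes}
Let $(L,H,K)$ be the frame of the $j$-th group of a single-head formula $F$,
and $M$ be a form of $F_{\leq j}$ containing $L$. If $B \to x \in M \setminus
L$, then $\BCN(B,L)$ contains a node, and $x$ can be shifted to every node
contained in $\BCN(B,M-x)$. Consequently, paddings turn $M$ into $\Phi(g)$ for
a valid attachment $g$.
\end{lemma}

\begin{proof}
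The set $\BCN(B,L)$ does not contain $x$, although $L \cup F_j \models B \to
x$. It is therefore not closed under $F_j$, and contains a body of $F_j$. All
nodes are equivalent to $B$ in $M$ by Lemmas~\ref{same-heads} and~\ref{groups},
so that Lemma~\ref{shift} applies. Shifting each variable of $H$ in turn
produces a form of $F_{\leq j}$ whose bodies outside $L$ are nodes.
\end{proof}

\section{From one form to another}
\label{connect}

What is left to prove is that moves connect every two valid attachments of a
frame.

\subsection{A guided walk}

The following two formulae are equivalent, have the same five bodies and share
no clause.
\begin{align*}
F &= \{ab \to c,\ bc \to d,\ bd \to a,\ ad \to e,\ ae \to b\} \\
G &= \{ab \to e,\ bc \to a,\ bd \to c,\ ad \to b,\ ae \to d\}
\end{align*}

The first three clauses of $F$ make $ab$, $bc$ and $bd$ equivalent without any
help. These three bodies are not self-sufficient in $G$. They need the head
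$d$, which $G$ attaches to $ae$.

They still leave a mark in $G$. Both other bodies $ad$ and $ae$ reach $ab$
needing none of the heads $a$, $c$ and $d$. As far as these heads are
concerned, $ab$ can stand in for them. Giving $d$ to $ab$ in place of $ae$
turns the three clauses of $G$ with these heads into
\[
\{ab \to d,\ bd \to c,\ bc \to a\}.
\]
These clauses make $ab$, $bc$ and $bd$ equivalent, and can replace the first
three of $F$. The replacement is a reversal.

The clauses of bodies $bc$ and $bd$ now agree with $G$ and can be left alone.
The others are $\{ab \to d,\ ad \to e,\ ae \to b\}$. They are a ring, and a
second reversal produces $G$.

The general proof has the same steps. A self-sufficient set of nodes that is
maximal has a node that can stand in for all the nodes outside it. This splits
the frame into an inner and an outer one. When no such set exists, all valid
attachments are rings.

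\subsection{A door for everybody}

In this subsection and in the next, $f$ is a valid attachment of a frame
$(L,H,K)$.

\begin{definition}
A nonempty set $J \subseteq K$ is \emph{self-contained} for $f$ if $f(\NEED(J))
\subseteq J$. It is \emph{nontrivial} if $2 \leq |J| < |K|$. A self-contained
set $J$ \emph{leads to} a node $T \notin J$ if $f(\NEED(S,T)) \subseteq J$ for
some $S \in J$.
\end{definition}

Every single node is self-contained, and so is $K$.

\begin{lemma}
\label{contained}
The following hold.
\begin{enumerate}
\item If $J$ is self-contained, $(L,\NEED(J),J)$ is a frame with the same sets
$\NEED(S,T)$, and the restriction of $f$ is a valid attachment of it.
\item Every self-contained set other than $K$ leads to some node.
\item Let $J_1,\ldots,J_m$ be self-contained, each but the last leading to a
node of the next. Then $f(\NEED(S,T)) \subseteq J_1 \cup \cdots \cup J_m$ for
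all $S \in J_1$ and $T \in J_m$. If in addition $J_m$ leads to a node of $J_1$,
this union is self-contained.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditions on the frame hold because $\NEED(S,T)$ is disjoint from $S$ and
suffices to derive $T$. Deleting the nodes outside $J$ from a schedule of $S
\in J$ gives a schedule for the restriction. If $J \neq K$, the first node
outside $J$ in the schedule of $S$ is one $J$ leads to.

The first part of the third claim follows from~(\ref{triangle}), by alternating
a step inside a set and a step to the next set. The second part is the first
applied to each stretch of the cycle.
\end{proof}

The node $ab$ of the example is an entrance.

\begin{definition}
A node $E \in J$ is an \emph{entrance} of $J$ if $\NEED(T,E) \cap \NEED(J) =
\emptyset$ for every node $T \notin J$.
\end{definition}

This definition does not mention $f$. An entrance found by looking at one
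attachment therefore constrains all the others. By~(\ref{triangle}), an
entrance satisfies the following for all $S \in J$ and $T \notin J$, since
$\NEED(S,E)$ and $\NEED(T,E)$ are disjoint.
\begin{equation}
\label{door}
\NEED(S,E) \subseteq \NEED(S,T) \qquad\qquad \NEED(T,E) \subseteq \NEED(T,S)
\end{equation}

The proof of the next lemma grows a path and contracts its cycles, like the
path-based search for strongly connected components~\cite{Gab00}.

\begin{lemma}
\label{entrance}
A set that is maximal among the self-contained sets other than $K$ has an
entrance.
\end{lemma}

\begin{proof}
Let $J$ be the set. Consider the sequences $J = J_0,J_1,\ldots,J_m$ of pairwise
disjoint self-contained sets where $m \geq 1$ and each set but the last leads
to a node of the next. One exists by Lemma~\ref{contained}. Take one with the
largest union and, subject to this, with the least $m$.

The set $J_m$ leads to some node $E$. If $E$ were outside the union, $\{E\}$
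could be appended. If it were in $J_i$ with $1 \leq i < m$, the sets
$J_i,\ldots,J_m$ could be replaced by their union, which is self-contained by
Lemma~\ref{contained}. Both contradict the choice of the sequence. Therefore,
$E \in J$.

The union of the whole sequence is then self-contained. It strictly contains
$J$, and is $K$ by maximality. Every node $T \notin J$ is thus in some $J_i$
with $i \geq 1$. Let $S \in J_m$ satisfy $f(\NEED(S,E)) \subseteq J_m$. Going
from $T$ to $E$ through $S$, Lemma~\ref{contained} and~(\ref{triangle}) give
$f(\NEED(T,E)) \subseteq J_i \cup \cdots \cup J_m$. This union is disjoint from
$J$, while $f(\NEED(J)) \subseteq J$.
\end{proof}

\subsection{Inside and outside}

Let $J$ be a nontrivial self-contained set for $f$, with an entrance $E$. The
\emph{inner frame} is $(L,\NEED(J),J)$. Another attachment may place some of
its heads outside $J$. The entrance takes them back.

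\begin{definition}
The \emph{trace} of an attachment $g$ is the attachment of the inner frame that
maps $h \in \NEED(J)$ to $g(h)$ if $g(h) \in J$, and to $E$ otherwise.
\end{definition}

\begin{lemma}
\label{trace}
The trace of every valid attachment is valid.
\end{lemma}

\begin{proof}
Let $g$ be valid. Take a schedule of $S \in J$ for $g$, and let $T$ be its
first node outside $J$. By~(\ref{door}), all nodes of $g(\NEED(S,E))$ precede
$T$. If $E$ comes after $T$, it can therefore be moved right before $T$, and
the order is still a schedule.

Now $E$ precedes all nodes outside $J$. The trace attaches each head either to
the same node as $g$ or to an earlier one. Deleting the nodes outside $J$
leaves a schedule for the trace.
\end{proof}

Once the trace $p$ is known, the clauses it attaches to $J \setminus \{E\}$ are
settled and these nodes can be dropped. The \emph{outer frame} of a valid inner
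attachment $p$ is the following triple.
\begin{align*}
L_p &= L \cup \{p(h) \to h \mid h \in \NEED(J),\ p(h) \neq E\} \\
H_p &= H \setminus \{h \in \NEED(J) \mid p(h) \neq E\} \\
K_p &= (K \setminus J) \cup \{E\}
\end{align*}

Two further notations are needed. The attachment $f[p]$ is equal to $p$ on
$\NEED(J)$ and to $f$ elsewhere. A head $h \notin \NEED(J)$ such that $g(h) \in
J$ is a \emph{guest} of $g$, and $\overline{g}$ is $g$ with all guests attached
to $E$.

\begin{lemma}
\label{outer}
Let $p$ be a valid attachment of the inner frame.
\begin{enumerate}
\item The attachment $f[p]$ is valid and has trace $p$.
\item If $g$ is valid and has trace $p$, attaching one of its guests to $E$
keeps it valid and of trace $p$. In particular, paddings turn $\Phi(g)$ into
$\Phi(\overline{g})$.
\item The triple $(L_p,H_p,K_p)$ is a frame. Its valid attachments, extended by
$p$ to all of $H$, are exactly the valid attachments $g$ of trace $p$ such that
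$g = \overline{g}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $p$ and the restriction of $f$ are valid in the inner frame. Their
formulae are equivalent by Lemma~\ref{schedule}. Replacing one with the other
in $\Phi(f)$ proves the first claim.

Every $S \in J$ satisfies $L_p \models S \to E$. Indeed, following a schedule
of $S$ for $p$ up to $E$ only requires heads attached to nodes that precede
$E$, and their clauses are in $L_p$. If $g$ has trace $p$ then $\Phi(g)$
contains $L_p$, and no guest is a head of $L_p$. Lemma~\ref{shift} allows
shifting a guest to $E$. The trace does not depend on the guests. This proves
the second claim.

Let $g$ be valid, of trace $p$ and equal to $\overline{g}$. It agrees with $p$
outside $H_p$ and maps $H_p$ into $K_p$. Therefore, $\Phi(g)$ is $L_p \cup
\{g(h) \to h \mid h \in H_p\}$, a single-head formula in which the members of
$K_p$ are equivalent. One such $g$ exists, namely $\overline{f[p]}$. This
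proves that the triple is a frame, and that every such $g$ restricts to a valid
attachment of it.

Conversely, the formula of a valid attachment of the outer frame is equivalent
to $\Phi(\overline{f[p]})$ by Lemma~\ref{schedule}. Its extension $g$ is
therefore valid. The heads that $p$ attaches to $E$ are attached by $g$ to $E$
or outside $J$, so that the trace of $g$ is $p$. The guests of $g$ are in
$H_p$, and the only node of $J$ available to them is $E$.
\end{proof}

\subsection{Nothing left to split}

A head in $H \setminus \NEED(K)$ is \emph{idle}. It occurs in no condition of
Lemma~\ref{schedule}, and can be attached to every node regardless of the other
heads. A frame without idle heads is \emph{reduced}.

A reduced frame of one node has no heads. In a reduced frame of two nodes $S$
and $T$, the schedules force the heads of $\NEED(S,T)$ to $S$ and those of
$\NEED(T,S)$ to $T$. Either way, at most one attachment is valid. The
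interesting frames that cannot be split are the following.

\begin{definition}
A frame is \emph{prime} if it is reduced, has at least three nodes and has a
valid attachment with no nontrivial self-contained set.

A \emph{step} of a cyclic order of the nodes is a pair $(S,T)$ where $T$
immediately follows $S$. A \emph{tour} of a prime frame is a cyclic order whose
steps have pairwise disjoint sets $\NEED(S,T)$.
\end{definition}

By~(\ref{triangle}), the sets of the steps cover $\NEED(K)$, which is $H$. A
tour therefore defines an attachment, which gives $\NEED(S,T)$ to $S$ for every
step $(S,T)$. It is valid because each node derives the next.

Primality is defined by the existence of one attachment. It turns out to
restrict all of them.

\begin{lemma}
\label{prime}
Every valid attachment $g$ of a prime frame is the attachment of exactly one
tour. It attaches some head to every node. If $g(h) = S$, then $\Phi(g)-h$
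entails $S \to T$ for no node $T \neq S$.
\end{lemma}

\begin{proof}
Let $f$ be a valid attachment with no nontrivial self-contained set. By
Lemma~\ref{contained}, every single node leads to another, and every cycle of
this relation is self-contained. A cycle exists, and it contains all nodes. No
node leads to anything but its successor on it, as this would create a shorter
cycle. The cycle is a tour because $f$ maps the sets of distinct steps to
distinct nodes, and $f$ is its attachment. No other tour gives $f$, since in
the attachment of a tour each node leads to its successor.

The same argument applies to $g$ if $g$ has no nontrivial self-contained set.
Suppose it has one. By Lemma~\ref{entrance}, some $J$ with $2 \leq |J| < |K|$
has an entrance $E$. This is compared with the tour of $f$.

If $(T,S)$ is a step with $T \notin J$ and $S \in J$, then $T$ leads to $E$
under $f$ by~(\ref{door}). Therefore, $S = E$. If $(S,T)$ is a step with $S \in
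J$ and $T \notin J$, then again $S = E$, since otherwise~(\ref{door}) makes $S$
lead to $E$ as well as to $T$. The tour enters $J$ only at $E$ and leaves it at
once. Since it visits all nodes, $J = \{E\}$. This is a contradiction.

As a result, $g$ comes from exactly one tour, and under $g$ each node only
leads to its successor. If a step $(S,T)$ had $\NEED(S,T) = \emptyset$, the
predecessor of $S$ would lead to $T$ by~(\ref{triangle}). Every node therefore
has some head.

Finally, let $g(h) = S$ and $Z = \BCN(S \cup (g^{-1}(S) \setminus \{h\}),L)$.
If $Z$ contained a node $T \neq S$, then $S$ would lead to $T$ without needing
$h$. But $S$ only leads to its successor, which needs all of $g^{-1}(S)$.
Containing no other node, $Z$ is closed under $\Phi(g)-h$.
\end{proof}

\subsection{Changing the tour}

A prime frame may have many tours. If its nodes are single variables and $L$ is
empty, every cyclic order is one. In general, the tours are the cyclic orders
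that keep certain sets of nodes together and in a certain sequence.

\begin{lemma}
\label{levels}
For every head $h \in H$ of a prime frame, the nodes are partitioned into two
or more linearly ordered \emph{levels} so that $h \in \NEED(S,T)$ if and only
if $T$ is on a higher level than $S$.

A cyclic order is a tour if and only if, for every $h$, each level is an
interval and is followed by the next lower level, the lowest being followed by
the highest.
\end{lemma}

\begin{proof}
Write $S \geq_h T$ if $h \notin \NEED(S,T)$. This relation is reflexive, and is
transitive by~(\ref{triangle}). A tour exists by Lemma~\ref{prime}. Cutting it
at the only step that needs $h$ leaves a non-increasing sequence of all nodes.
The relation is therefore total, and the levels are its equivalence classes.
They are at least two because $h$ is not idle.

Every cyclic order climbs to a higher level of $h$ at least once. It is a tour
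if and only if it climbs exactly once for every $h$. This is the stated
condition.
\end{proof}

Fix a node $O$, and read every cyclic order as the linear order of $K \setminus
\{O\}$ that starts after $O$. Let $\mathcal{I}$ contain, for every $h \in H$,
the levels that do not contain $O$ and the complement of the one that does. All
levels are intervals of the cyclic order exactly when the linear order is
admissible for $\mathcal{I}$. This brings in Theorem~\ref{pq}.

\begin{lemma}
\label{gain}
If two tours of a prime frame have no step in common, one reversal turns the
formula of the first into the formula of a tour that has a step in common with
the second.
\end{lemma}

\begin{proof}
Take an inner vertex of the PQ-tree of $\mathcal{I}$ whose children are all
leaves. Let $W$ be the set of these leaves. It has at least two nodes, which
are consecutive in both tours. If the vertex is labeled Q, the tours traverse
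$W$ in opposite directions since they have no common step.

The proof has three parts: the heads with three or more levels do not separate
the nodes of $W$; the first tour can be rearranged on $W$; the rearrangement is
a reversal.

\medskip

Let $h$ have at least three levels, and suppose that $W$ meets two of them.

If the vertex is labeled Q, the first tour has a step $(S,T)$ inside $W$
between two different levels, and the second has the step $(T,S)$. By
Lemma~\ref{levels} each of these two levels follows the other, which is
impossible with three or more.

If the vertex is labeled P, a set $I \in \mathcal{I}$ that meets $W$ without
containing it is a singleton. Otherwise, some permutation of $W$ would put a
node of $W \setminus I$ between two nodes of $I$. The complement of the level
of $O$ meets $W$ and has at least two nodes, so it contains $W$. Every level of
$h$ that meets $W$ is then in $\mathcal{I}$, and is a singleton. A step of the
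first tour inside $W$ goes from a singleton level to the following singleton
level. By Lemma~\ref{levels} it is a step of the second tour as well, which is
a contradiction.

\medskip

This proves that $W$ lies within one level of each head that has three or more.
Rearranging $W$ does not change the sequence of the levels of such a head. For
a head with two levels, Lemma~\ref{levels} only requires them to be intervals.
Every admissible rearrangement of $W$ in the first tour is therefore a tour.

If the vertex is labeled Q, reverse $W$. If it is labeled P, take a step
$(S,T)$ of the second tour inside $W$ and move $T$ right after $S$. The result
is a tour that has a step in common with the second.

\medskip

Both rearrangements cut the first tour into $t \geq 3$ blocks and list the
blocks in the opposite cyclic order, each in its original direction. In the Q
case, the blocks are the single nodes of $W$ and the rest of the tour. In the P
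case they are $T$, the nodes from the successor of $T$ to $S$, and the nodes
from the successor of $S$ to the predecessor of $T$. The last block is not
empty because $(S,T)$ is not a step of the first tour.

Let $A_i$ and $B_i$ be the first and the last node of the $i$-th block. The old
and the new tour have the same steps inside the blocks. Let $L'$ be $L$ plus
the clauses of these steps, so that $L' \models A_i \to B_i$. The remaining
clauses attach $X_i = \NEED(B_i,A_{i+1})$ to $B_i$ in the old formula and $Y_i
= \NEED(B_i,A_{i-1})$ to $B_i$ in the new one. They have the same heads
overall, and
\[
L' \models B_i \cup X_i \to B_{i+1} \qquad\qquad
L' \models B_i \cup Y_i \to B_{i-1}.
\]
By Lemma~\ref{prime}, the sets $X_i$ and $Y_i$ are not empty, and removing a
variable from one of them falsifies its entailment. The remaining clauses are
thus a ring on $B_1,\ldots,B_t$ and its reversal.
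\end{proof}

\subsection{Putting the pieces together}

Every frame is now covered: it is small, it splits or it is prime.

\begin{lemma}
\label{frame-connected}
If $f$ and $g$ are valid attachments of a frame of $k$ nodes, paddings and at
most $\max(0,k-2)$ reversals turn $\Phi(f)$ into $\Phi(g)$. They can be found
in polynomial time.
\end{lemma}

\begin{proof}
The proof is by induction on $k$. Moves on a subset of the clauses extend to
all of them by Lemma~\ref{sound}.

The idle heads are first attached as in $g$, one at a time. This only takes
paddings. Their clauses are then set aside, leaving a reduced frame. If $k \leq
2$ the two attachments now coincide. Let $k \geq 3$.

The first case is that $f$ has a nontrivial self-contained set. Let $J$ be a
maximal one, $E$ an entrance given by Lemma~\ref{entrance} and $p$ the trace of
$g$, which is valid by Lemma~\ref{trace}. Induction on the inner frame turns
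$\Phi(f)$ into $\Phi(f[p])$ with at most $|J|-2$ reversals. By
Lemma~\ref{outer}, paddings connect $f[p]$ to $\overline{f[p]}$ and $g$ to
$\overline{g}$. The latter two are valid attachments of the outer frame of $p$,
which has $k-|J|+1$ nodes. Induction connects them with at most $k-|J|-1$
reversals. The total is at most $k-3$.

The second case is that the frame is prime, and $f$ and $g$ come from tours. By
Lemma~\ref{gain}, after at most one reversal the tours have a common step
$(S,T)$. Both attachments then give exactly the heads $\NEED(S,T)$ to $S$.
Moving these clauses to $L$ and removing $S$ from $K$ leaves a frame of $k-1$
nodes in which both are valid. Induction connects them with at most $k-3$
further reversals.

As for the running time, the least self-contained superset of a set $J$ is
found by repeatedly adding $f(\NEED(J))$ to $J$. Doing so for every pair of
nodes tells whether a nontrivial self-contained set exists. Trying to add one
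node at a time makes it maximal. An entrance is found by checking the
definition. The recursion replaces $k$ by $k-1$, or by two numbers that are at
least two and sum to $k+1$. The number of calls is therefore linear in $k$, and
each makes polynomially many moves.
\end{proof}

The main result follows.

\begin{theorem}
\label{main}
Two single-head formulae without tautologies are equivalent if and only if a
sequence of paddings and reversals turns one into the other.

If they are, and the groups of one of them have $k_1,\ldots,k_c$ distinct
bodies, a sequence with at most $\sum_j \max(0,k_j-2)$ reversals can be found
in polynomial time. This is at most $n-2$ for formulae of $n \geq 2$ clauses.
\end{theorem}

\begin{proof}
Moves preserve equivalence by Lemma~\ref{sound}.

Let $G$ be a form of $F$. It has the same heads by Lemma~\ref{same-heads}, and
is turned into $F$ one group at a time, in increasing order. When the turn of
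the $j$-th group comes, the current formula contains $F_{<j} \cup G_j$. This is
a form of $F_{\leq j}$ by Lemma~\ref{groups}. Lemma~\ref{to-nodes} turns it
into the formula of a valid attachment of the frame of the group, and
Lemma~\ref{frame-connected} turns that into $F_{\leq j}$. These moves extend to
the whole formula by Lemma~\ref{sound}. The last bound holds because $\sum_j
k_j \leq n$.
\end{proof}

In particular, if no three distinct bodies of a single-head formula are
equivalent, paddings alone produce all its forms.

\subsection{No shortcuts}

A padding changes one clause, while a reversal may change many. One might hope
to break long reversals into short ones. This is not possible, not even with
other moves: no set of moves that change a bounded number of clauses connects
the forms of every formula. Neither can the number of reversals be reduced by
more than a constant factor.

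\begin{theorem}
\label{sharp}
For every $n \geq 4$, some single-head formula of $n$ clauses has exactly two
forms, and they share no clause. For every $m \geq 1$, there are two equivalent
single-head formulae of $3m$ clauses that cannot be connected by moves with
fewer than $m$ reversals.
\end{theorem}

\begin{proof}
The first formula is $\{x_i x_{i+1} \to x_{i+2} \mid 1 \leq i \leq n\}$, with
indices modulo $n$. It has a single group, whose frame has $L = \emptyset$ and
the nodes $B_i = \{x_i,x_{i+1}\}$.

In a valid attachment each node leads to another, and has at least one head.
The heads are as many as the nodes, so each has exactly one. One head only
allows $B_i$ to reach $B_{i+1}$ by $x_{i+2}$ or $B_{i-1}$ by $x_{i-1}$. If both
directions occur, some $B_i$ goes forward while $B_{i+1}$ goes backward. The
set $\{x_i,x_{i+1},x_{i+2}\}$ contains no other node because $n \geq 4$. It is
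then closed, contrary to validity.

The valid attachments are thus the forward and the backward ring, which share
no clause. No padding applies to them since no body contains another. By
Lemma~\ref{to-nodes}, no other form exists.

For the second claim, take $m$ copies of $\{a \to b,\ b \to c,\ c \to a\}$ on
disjoint variables, and the same with all copies reversed. By
Lemma~\ref{same-heads}, in every form the body of a head is a nonempty set of
variables of its own copy. No padding applies to a copy as long as that copy is
unchanged. The bodies of a ring are equivalent, so a reversal only changes one
copy. Each copy requires its own reversal.
\end{proof}

\section{How many forms?}
\label{many}

A formula may have exponentially many forms: $n$ equivalent variables can be
arranged in $(n-1)!$ loops. The best that a listing algorithm can offer is
polynomial delay, which bounds the time before the first output, between two
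outputs and after the last.

\subsection{Roll call}

Applying all possible moves is not an obvious way to achieve it, since the
subsets of clauses that may be rings are exponentially many. The splitting of
frames is.

The following algorithm is nondeterministic. The word ``choose'' marks its
branching points, and everything else is done by a fixed rule. It takes a frame
and a valid attachment $f$, and returns a valid attachment.

\begin{algorithm}
\label{generate}
\
\begin{enumerate}
\item choose a node for each idle head, and set the idle heads aside
\item if the nodes are at most two, attach the other heads as $f$ does
\item otherwise, if $f$ has no nontrivial self-contained set, choose a tour and
take its attachment
\label{step-tour}
\item otherwise, find a maximal nontrivial self-contained set $J$ and an
entrance $E$
\label{step-split}
\begin{enumerate}
\item call the algorithm on the inner frame and the restriction of $f$; let $p$
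be the result
\item call it on the outer frame of $p$ and the restriction of
$\overline{f[p]}$; let $q$ be the result, extended by $p$
\item for each guest of $q$ in turn, choose one of the nodes of $J$ to which it
can be attached while keeping the attachment valid, and attach it there
\end{enumerate}
\end{enumerate}
\end{algorithm}

The given attachment $f$ is what prevents dead ends. Whatever $p$ is chosen
inside, $f$ completes it outside.

\begin{lemma}
\label{generate-correct}
Algorithm~\ref{generate} can be implemented so that every branch takes
polynomial time, has polynomially many options at each choice and ends with a
valid attachment. Every valid attachment is returned by exactly one branch.
\end{lemma}

\begin{proof}
The proof is by induction on the number of nodes. The idle heads are
independent of the others, and a reduced frame of at most two nodes has no
valid attachment but $f$.

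In Step~\ref{step-tour} the frame is prime, and its valid attachments
correspond one-to-one to its tours by Lemma~\ref{prime}. The tour is chosen one
node at a time after $O$, allowing only the nodes for which the sequence so far
extends to a tour. By Lemma~\ref{levels}, the tours are the orders that are
admissible for $\mathcal{I}$ and list the levels not containing $O$ of each
head in a prescribed sequence. Both this and starting with a given sequence are
conditions of the kind ``this node comes before that''. Theorem~\ref{pq}
decides them in polynomial time.

In Step~\ref{step-split}, the recursive calls receive valid attachments by
Lemmas~\ref{contained} and~\ref{outer}. The attachment $q$ is valid by
Lemma~\ref{outer}, and a guest can always stay at $E$. No branch fails.

If the result is $g$, then $p$ is the trace of $g$ and $q$ is $\overline{g}$.
At most one branch returns $g$. Conversely, let $g$ be valid. By induction and
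Lemmas~\ref{trace} and~\ref{outer}, the calls can return its trace and
$\overline{g}$. Each attachment on the way from $\overline{g}$ to $g$ is $g$
with some guests attached to $E$, and is valid by Lemma~\ref{outer}. One branch
returns $g$.

A branch makes linearly many calls, as in Lemma~\ref{frame-connected}.
\end{proof}

What remains is to produce the bodies that are not nodes, without repetitions.

\begin{theorem}
\label{list}
Given a single-head formula, all its forms can be listed without repetitions,
with polynomial delay and in polynomial space.
\end{theorem}

\begin{proof}
It suffices to give a nondeterministic algorithm that has for the forms the
properties that Lemma~\ref{generate-correct} states for the attachments. A
depth-first visit of its branches is the required listing. By
Lemma~\ref{groups}, the groups can be processed independently. Let $(L,H,K)$ be
the frame of the $j$-th, with $H = \{x_1,\ldots,x_m\}$ and a fixed order on
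$K$.

Every form $M_0$ of $F_{\leq j}$ that contains $L$ determines a sequence
$M_0,\ldots,M_m$. If the body $B$ of $x_i$ in $M_{i-1}$ is a node, $M_i$ is
$M_{i-1}$. Otherwise, $M_i$ results from shifting $x_i$ to the first node
contained in $\BCN(B,M_{i-1}-x_i)$. This is possible by Lemma~\ref{to-nodes},
and $M_m$ is the formula of a valid attachment.

The algorithm builds this sequence backwards. It chooses $M_m$ by
Algorithm~\ref{generate}. Given $M_i$, let $T$ be the body of $x_i$ and $Z =
\BCN(T,M_i-x_i)$. One possibility for $M_{i-1}$ is $M_i$ itself. By
Lemma~\ref{one-clause}, others exist only if $T$ is the first node contained in
$Z$, and are then obtained by replacing $T$ with a set $B \notin K$ such that
$\BCN(B,M_i-x_i) = Z$. Every form is reached in exactly one way, because it
determines its sequence.

The set $B$ is chosen by deciding on one variable of $Z$ at a time. Some
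decisions extend to a set with consequences $Z$ if and only if adding all
undecided variables gives one. These sets can therefore be listed with
polynomial delay. Listing at most $|K|+1$ of them tells whether one is not a
node. The decisions that would fail are thus recognized in polynomial time, and
are not offered as options.
\end{proof}

Stopping at the second output settles uniqueness.

\begin{corollary}
Whether a single-head formula is its only form can be decided in polynomial
time.
\end{corollary}

\subsection{Head count}

The rings in Theorem~\ref{sharp} can be reversed independently of each other.
If this were always the case, the forms up to padding could be counted by a
product, like the orders of a PQ-tree. But two rings may need the same head to
run backwards, and reversing one then blocks the other. Any graph can be the
graph of these conflicts.

\begin{theorem}
\label{count}
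Given a single-head formula, counting the classes into which paddings divide
its forms is \#P-hard.
\end{theorem}

\begin{proof}
Counting the independent sets of a graph is \#P-hard~\cite{PB83}. Each isolated
vertex doubles the count, so the graph can be assumed to have none.

The formula has two variables $a_t$ and $v_t$ for every vertex $t$, and one for
every edge. Let $A$ be the set of all $a_t$ and $D_t \neq \emptyset$ that of
the edges at $t$. Let
\[
U_t = (A \setminus \{a_t\}) \cup D_t \qquad\qquad
W_t = (A \setminus \{a_t\}) \cup \{v_t\}.
\]
For an independent set $I$, the formula $F_I$ comprises:
\begin{itemize}
\item $U_t \to v_t$ and $W_t \to a_t$, for every $t \notin I$;
\item $U_t \to a_t$ and $W_t \to e$ for all $e \in D_t$, for every $t \in I$;
\item $A \to x$, for every variable $x$ that is not yet a head.
\end{itemize}
It is single-head because $I$ is independent. The clauses of the first two
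kinds make every $U_t$ and $W_t$ entail $A$. In turn, $A$ entails $v_t$ for $t
\in I$, then all edges, then the other $v_t$. All $F_I$ are therefore valid
attachments of the same frame, where $L$ is empty, $H$ contains all variables
and the nodes are $A$ and the sets $U_t$ and $W_t$. This is the frame of the
only group of $F_\emptyset$. The claim is that each class of forms of
$F_\emptyset$ contains exactly one $F_I$.

A valid attachment $g$ attaches $a_t$ to $U_t$ or to $W_t$, the only nodes that
do not contain it. The vertex $t$ is \emph{turned} in the first case. The other
of the two nodes leads to some node without needing $a_t$, hence to $g(a_t)$.
Therefore, $g$ attaches all of $D_t$ to $W_t$ if $t$ is turned, and $v_t$ to
$U_t$ otherwise. The turned vertices form an independent set $I$, and $\Phi(g)$
contains the clauses of the first two kinds of $F_I$. These allow shifting all
other heads to $A$. Together with Lemma~\ref{to-nodes}, this proves that each
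class contains some $F_I$.

Two valid attachments that differ on one head only have the same turned
vertices. Otherwise that head is some $a_t$, and both attach $D_t$ to $W_t$ and
$v_t$ to $U_t$. In a schedule of $A$, each of $U_t$ and $W_t$ would precede the
other.

To conclude, fix a node $\pi(B) \subseteq B$ for every set $B$ that contains
one, with $\pi(B) = B$ if $B$ is a node. By Lemma~\ref{to-nodes}, replacing
every body $B$ of a form with $\pi(B)$ gives a valid attachment. A padding
changes this attachment on at most one head, and does not change its turned
vertices. These are $I$ for $F_I$. Distinct independent sets are therefore in
distinct classes.
\end{proof}

\section{Conclusions}

The reconstruction algorithm finds one single-head form of a formula among
possibly many. All the others are obtained from it by padding bodies and
reversing rings. The number of reversals is at most linear, and their length is
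unavoidably unbounded. Once a form is known, no blind search over the
combinations of heads and bodies is needed to find the others: each takes
polynomial time.

The result is also a method of proof. To show that a property of single-head
formulae only depends on their meaning, it suffices to check that the two moves
preserve it. The same goes for a property of loopless digraphs and their
closure operator.

Some questions are left open. The number of reversals needed in the worst case
is between about $n/3$ and $n-2$, and the right constant is not known. Neither
is the complexity of finding a sequence with the fewest reversals between two
given forms. Theorem~\ref{list} lists all forms, including the many that only
differ by paddings. Listing exactly one for each class with polynomial delay
would give a shorter account of them.

Another question is what survives when heads may be repeated. The proofs rely on
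Lemma~\ref{intersect}, which makes the set of heads needed to go from a body to
another unique. It already fails for $\{a \to x,\ b \to x\}$, where $x$ follows
from $a$ or from $b$ but needs neither. The moves for such formulae would have
to account for these alternatives.

\end{document}
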